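\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\Un}{\mathbb{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rh}{\hat{\mathsf{R}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Noise from Einstein:\\ Identifiability and a Converse to Phase Locking}
\author{Claude}
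\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the ``Einstein from noise'' (EfN) experiment, pure noise observations are aligned to a template and averaged, and the average resembles the template. Earlier analyses fix the noise and ask what the average retains of the template. We let the template vary and ask what the averages retain of the noise.

We prove that they retain almost everything. On a periodic grid of any size and dimension, if the spectrum of the noise does not vanish, the map from templates to limiting averages determines the noise distribution up to three unavoidable ambiguities: offsets, shifts, and a trade between amplitude and probability. The spectral assumption can be dropped exactly when the shift group is cyclic of prime-power order. Equivalently, these are the only grids on which linear combinations of maximal cross-correlations approximate every continuous shift-invariant function of a centered, normalized signal.

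As a consequence, we characterize the noise models under which the Fourier phases of the average converge to those of every template. Noise with at least six i.i.d.\ entries has this property only if it is Gaussian. Gaussian noise on a cycle has it only if its covariance is circulant after the offset is removed. No moment beyond the first is assumed.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Fitting a model to noise can reproduce the model. The best-known instance is the \emph{Einstein from Noise} (EfN) experiment~\cite{shatsky,henderson}. Each of many noise images is shifted to the position where it correlates best with a portrait of Einstein. The shifted images are averaged, and the portrait appears.

Balanov, Huleihel, and Bendory~\cite{BHB} explained the resemblance by \emph{phase locking}: under white or circulant Gaussian noise, the Fourier phases of the average converge to those of the template. Their simulations also show that the noise leaves a mark of its own. For short signals with uniform, Poisson, or Toeplitz Gaussian noise, the phase error levels off at a positive value.

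This suggests running the experiment backwards. Suppose that we may submit any template to an align-and-average procedure fed by an unknown noise source, and that we see only the limiting average. \emph{Can the noise be recovered from the Einsteins it produces?} There is reason for doubt. Each output is only a mean vector, and the template has a strong hold on it. Indeed, if alignment is performed over all permutations of the pixels, then the outputs reveal the expected order statistics of the noise and nothing else. We show that alignment over shifts behaves in the opposite way.

\paragraph{Main results.}
Center an observation, normalize it, shift it at random, and weight the outcome by the norm that was divided out. We call the resulting measure on the sphere the \emph{shape measure} of the noise. The limiting averages depend on the noise only through this measure. Our first result, Theorem~\ref{thm:ident}, shows that they determine it whenever the Fourier coefficients of the noise are almost surely nonzero. This holds for every finite abelian group of shifts, and thus for signals, images, and volumes. Our second result, Theorem~\ref{thm:prime}, shows that the spectral assumption is unnecessary if and only if the group is cyclic of prime-power order.

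We then determine when phase locking occurs. By Theorem~\ref{thm:lock}, noise with a non-vanishing spectrum is phase locking exactly when the phases are independent and uniform under its shape measure, given the magnitudes. Theorem~\ref{thm:iid} deduces that, for six or more pixels, the Gaussian is the only i.i.d.\ noise with this property. Proposition~\ref{prop:gauss} proves that the circulant covariance assumed in~\cite{BHB} is also necessary, apart from the offset.

\paragraph{Organization.}
Section~\ref{sec:form} sets up the inverse problem, and Section~\ref{sec:background} gives its background. Section~\ref{sec:main} states the identifiability theorems. Section~\ref{sec:lock} applies them to phase locking, and Section~\ref{sec:outlook} discusses implications and open questions. Proofs are in the appendices.

\section{Problem Formulation and Notation}\label{sec:form}

\paragraph{Notations.}
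Let $G$ be a finite abelian group of order $d\ge2$. The case $G=\Z_d$ is that of~\cite{BHB}, and $G=\Z_{d_1}\times\Z_{d_2}$ describes images. Signals are functions $s:G\to\R$, with the Euclidean inner product and the shifts $(\T_\ell s)(r)\triangleq s(r-\ell)$. We write $V$ for the space of signals with zero sum, $\Sph$ for its unit sphere, and $P$ for the orthogonal projection onto $V$. The unit impulse at $\ell$ is $\delta_\ell$, and $j\triangleq\sqrt{-1}$.

\paragraph{Problem formulation.}
Let $y$ be a random signal, the \emph{noise}. Adding a constant to an observation or to the template does not affect the alignment. We therefore work with $n\triangleq Py$ and with templates $x\in V$. Given i.i.d.\ copies $n^{(0)},\dots,n^{(M-1)}$ of $n$, the EfN estimator is
\begin{equation}
\hat x\triangleq\frac1M\sum_{i=0}^{M-1}\T_{-\Rh_i}n^{(i)},\qquad
\Rh_i\in\argmax_{\ell\in G}\,\langle n^{(i)},\T_\ell x\rangle .
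\end{equation}
Ties are broken by any fixed measurable rule. By the strong law of large numbers, $\hat x$ converges almost surely to
\begin{equation}
\mu(x)\triangleq\E\big[\T_{-\Rh}\,n\big].
\end{equation}
We call $\mu$ the \emph{EfN map} of the noise. Define the \emph{max filter} with template $x$, and its mean, by
\begin{equation}
h_x(s)\triangleq\max_{\ell\in G}\,\langle s,\T_\ell x\rangle,\qquad w(x)\triangleq\E\,h_x(n).
\end{equation}
The function $w$ is convex and Lipschitz, and the definitions give
\begin{equation}\label{eq:subgrad}
\langle\mu(x),x'\rangle\le w(x')\quad\text{for all }x'\in V,\qquad \langle\mu(x),x\rangle=w(x).
\end{equation}
Thus $\mu(x)$ is a subgradient of $w$, and $\mu=\nabla w$ almost everywhere. Two EfN maps therefore agree almost everywhere if and only if the two functions $w$ coincide. In that case we call the noises \emph{EfN-equivalent}.

\begin{definition}[Shape measure]
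The shape measure of the noise is the finite shift-invariant measure $\sigma$ on $\Sph$ defined by
\begin{equation}\label{eq:shape}
\int f\,\mathrm d\sigma\triangleq\frac1d\sum_{\ell\in G}\E\Big[\|n\|\,f\Big(\frac{\T_\ell n}{\|n\|}\Big);\ n\ne0\Big].
\end{equation}
\end{definition}

Since $h_x$ is shift-invariant and positively homogeneous, $w(x)=\int h_x\,\mathrm d\sigma$. Hence the shape measure is the most that the EfN map can reveal.

\paragraph{Fourier space notation.}
Let $\chi_k$, $k\in\widehat G$, be the characters of $G$. For $G=\Z_d$ they are $\chi_k(\ell)=e^{2\pi jk\ell/d}$. A frequency $k$ is \emph{real} if $2k=0$, and \emph{complex} otherwise. Let $K$ contain one member of each pair $\{k,-k\}$ with $k\neq0$. Every $s\in V$ has a unique expansion
\begin{equation}
s(\ell)=\sum_{k\in K}\Re\big(s_k\,\chi_k(\ell)\big),
\end{equation}
with $s_k\in\R$ at real frequencies and $s_k\in\C$ at complex ones. The coordinate $s_k$ is a positive multiple of the usual discrete Fourier coefficient. We have $\langle s,s'\rangle=\sum_k\omega_k\Re(s_k\overline{s'_k})$, where $\omega_k=d$ for real $k$ and $\omega_k=d/2$ for complex $k$.

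Products and conjugates of signals are always taken in these coordinates, so $(as)_k=a_ks_k$. With this convention,
\begin{equation}\label{eq:mult}
h_x(s)=F(x^\dagger s),\qquad\text{where}\quad F(s)\triangleq\max_{\ell\in G}s(\ell),\quad x^\dagger_k\triangleq\omega_k\overline{x_k}.
\end{equation}
Let $V^\circ$ be the set of $s\in V$ with $s_k\ne0$ for all $k\in K$, and let $\sigma^\circ$ be the restriction of $\sigma$ to $V^\circ$. Finally, let $\Tor$ be the torus of all $u\in V$ with $|u_k|=1$ at complex frequencies and $u_k=1$ at real ones. Multiplication by $u\in\Tor$ rotates the Fourier phases. It is orthogonal and commutes with shifts.

\paragraph{Assumptions.}
The only standing assumption is $\E\|y\|<\infty$. We say that the noise has a \emph{non-vanishing spectrum} if $n\in V^\circ$ almost surely. This holds whenever $y$ has a density. It fails for Poisson noise.

\section{Cryo-EM and Related Transforms}\label{sec:background}

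EfN is a standard concern in cryo-electron microscopy (cryo-EM), where very noisy images are aligned to a reference~\cite{henderson}. The noise there arises largely from electron counts and is filtered by the instrument, but it is usually modeled as Gaussian. It is therefore useful to know which conclusions about model bias depend on that choice.

\paragraph{Previous work.}
The closest work is~\cite{BHB}. It proves phase locking for white Gaussian noise (Theorem~4.1 there) and circulant Gaussian noise (Proposition~5.4), and positive correlation with the template for general noise (Proposition~5.1). Failures of phase locking are observed there numerically. We return to its high-dimensional statement in Remark~\ref{rem:highd}. Later studies treat expectation-maximization~\cite{BHBem} and orthogonal Procrustes alignment~\cite{YinLing}, again with Gaussian noise. To our knowledge, neither the recovery of the noise nor a necessary condition for phase locking has been considered.

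Max filters for general groups were introduced by Cahill, Iverson, Mixon, and Packer~\cite{CIMP}, who showed that finitely many of them separate orbits. We need the stronger property that they separate \emph{measures} on orbits. For the group $\{\pm I\}$, this is the classical injectivity of the cosine transform~\cite{Schneider}. In probability it underlies zonoid equivalence~\cite{MSS}, where the norm weighting in~\eqref{eq:shape} also appears. Recently, Cahill, Iverson, Mixon, and Willey~\cite{CIMW} proved that combinations of max filters approximate all invariant polynomials on the sphere, even in Lipschitz norm, for $\{\pm I\}$ and for finite groups of planar rotations. They showed that this fails for reflection groups, and asked for the closed span of the max filters of other groups~\cite[Problem~7]{CIMW}. Theorem~\ref{thm:prime} answers the uniform-norm version of this question for cyclic shifts of centered signals of prime-power length.

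Two ideas in our proofs come from earlier work. Molchanov and Nagel~\cite{MN} study expected support functions under real diagonal scalings, a setting in which moments of total degree one are the natural tool. Appendix~\ref{app:prelim} adapts this approach to Fourier multipliers. The new work is to show that the resulting multiplier is nonzero for the kernel $F$. The last step of Theorem~\ref{thm:iid} is a case of Braverman's characterization of the normal law by absolute moments of linear forms in three variables~\cite{Braverman}. It is related to the characterization by uniformly distributed studentized residuals; see~\cite{ZL}.

\section{Main Results}\label{sec:main}

We first treat noise with a non-vanishing spectrum on an arbitrary grid, and then arbitrary noise.

\subsection{Noise with a non-vanishing spectrum}

The following result is proved in Appendix~\ref{app:ident}.

\begin{thm}[The EfN map identifies the noise]\label{thm:ident}
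Let $G$ be any finite abelian group, and consider two noises with shape measures $\sigma_1$ and $\sigma_2$.
\begin{enumerate}
\item If the noises are EfN-equivalent, then $\sigma_1^\circ=\sigma_2^\circ$.
\item If at least one of them has a non-vanishing spectrum, then they are EfN-equivalent if and only if $\sigma_1=\sigma_2$.
\end{enumerate}
\end{thm}

For example, suppose that the observations are stationary on $G$, have a non-vanishing spectrum, and are standardized to zero mean and unit norm. Then $\sigma$ is their law, so the EfN map determines the joint distribution of all the pixels.

The proof starts from~\eqref{eq:mult}, which exhibits $w$ as a convolution on the multiplicative group $V^\circ$. A Mellin transform turns this convolution into the product of a multiplier, which depends only on $G$, and the moments
\begin{equation}\label{eq:poly}
\E\prod_{k\in K}|n_k|^{z_k}\Big(\frac{n_k}{|n_k|}\Big)^{m_k},\qquad
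\sum_kz_k=1,\quad \Re z_k>0,\quad \sum_km_kk=0 .
\end{equation}
These are fractional versions of the power spectrum, the bispectrum, and all higher polyspectra. The difficulty is to show that the multiplier is not identically zero for any integer vector $m$. We do so without computing it. The function $F$ is most singular at negative impulses, where $d-1$ shifts tie. We build an oscillatory test function that detects this singularity and no other. Its contribution has the same nonzero modulus for every $m$.

\subsection{Arbitrary noise}

Without the spectral assumption, the answer depends on the arithmetic of the grid.

\begin{thm}[Prime-power dichotomy]\label{thm:prime}
The following are equivalent.
\begin{enumerate}
\item The group $G$ is cyclic of prime-power order.
\item Any two EfN-equivalent noises have the same shape measure.
\item Every continuous shift-invariant function on $\Sph$ is a uniform limit of linear combinations of max filters $h_x$, $x\in V$.
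\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:prime}. Thus every shape measure is identifiable for signals of length $8$, $9$, or $1024$, but not for length $6$ or $1000$, and not for square images. The obstruction is that horizontal and vertical stripes are aligned independently of each other. The averages cannot tell whether the two patterns occur in the same observation or in different ones. Such a pair of patterns exists whenever $G$ is a nontrivial direct product, and the theorem shows that the remaining groups have no obstruction of any kind.

Statement~3 is a universal approximation theorem. For prime-power lengths, one layer of circular convolutions, followed by global max pooling and a linear readout, is universal on centered and normalized signals. No bias or further nonlinearity is needed.

\section{Which noise statistics lock the phases?}\label{sec:lock}

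In this section we assume that $G$ has a complex frequency, which excludes only the groups $\Z_2^r$. As in the proofs of~\cite{BHB}, we consider the phases at complex frequencies.

\begin{definition}[Phase locking]
The noise is \emph{phase locking} if, for almost every template $x$, the number $\mu(x)_k\overline{x_k}$ is real for every complex $k\in K$.
\end{definition}

This requirement is deliberately weak. If it fails, then there are a frequency $k$ and a set of templates of positive measure for which the phase error of $\hat x_k$ converges almost surely to a nonzero limit. The mean squared phase error then has a plateau.

\subsection{A complete characterization}

\begin{thm}[Converse to phase locking]\label{thm:lock}
For noise with a non-vanishing spectrum, the following are equivalent.
\begin{enumerate}
\item The noise is phase locking.
\item Its shape measure is invariant under $\Tor$.
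\item For every $x\in V^\circ$ and every complex $k\in K$, the coefficient $\mu(x)_k$ is a strictly positive multiple of $x_k$. In particular, the phase of $\hat x_k$ converges almost surely to that of $x_k$.
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:lock}. Statement~2 says that, under the normalized shape measure, the phases at complex frequencies are i.i.d.\ uniform and independent of the magnitudes and of the real coefficients. The implication from~2 to~3 extends the symmetry argument of~\cite{BHB} beyond Gaussian noise. The main content is the implication from~1 to~2, which rests on Theorem~\ref{thm:ident}: any coupling among the phases under $\sigma$, of any order, biases the phases of the average for some templates.

\subsection{I.i.d.\ noise}

\begin{thm}[Only Gaussian i.i.d.\ noise locks the phases]\label{thm:iid}
Let $d\ge6$, and let $y$ have i.i.d., integrable, non-constant entries. Then $y$ is phase locking if and only if its entries are Gaussian. The same criterion holds for the circular convolution of $y$ with any fixed filter whose Fourier coefficients are nonzero at all nonzero frequencies.
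\end{thm}

The proof is given in Appendix~\ref{app:iid}. No density or variance is assumed. In particular, uniform and Poisson noise fail to lock the phases at every length $d\ge6$. In the simulations of~\cite{BHB}, no plateau is visible at $d=1024$. The next example shows that, for suitable templates, the bias stays large as $d$ grows.

\begin{remark}[The bias can persist in high dimension]\label{rem:highd}
Let $G=\Z_d$ with $d=3D$, let the entries of $y$ be i.i.d.\ uniform on $[-1,1]$, and let $x\propto P(2\delta_0+\delta_D-\delta_{2D})$. This template lies in $V^\circ$, and $x_1$ has the phase of $2-j\sqrt3$. The alignment maximizes $2y(\ell)+y(\ell+D)-y(\ell+2D)$. There are $D$ independent triples, so the maximum tends to $4$ in probability. Hence the aligned entries at $0,D,2D$ tend to $1,1,-1$ in mean.

By stationarity, the mean aligned observation is $\E[y\mid\Rh=0]$. Rotating the three entries in any other coset of $\{0,D,2D\}$ preserves the law of $y$ and the event $\Rh=0$. The mean is therefore constant on each such coset, and these cosets contribute nothing at frequency $1$. The phase of $\mu(x)_1$ thus tends to that of $1-j\sqrt3$, an error of about $19^\circ$. Consequently, the first assertion of~\cite[Theorem~5.2]{BHB} needs a hypothesis on the templates beyond a non-vanishing spectrum.
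\end{remark}

\subsection{Correlated Gaussian noise}

\begin{proposition}[Circulant covariance is necessary]\label{prop:gauss}
Let $G=\Z_d$ with $d\ge3$, and let $y\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Then $y$ is phase locking if and only if $P\Sigma P$ is circulant. In particular, a Toeplitz covariance gives phase locking only if it is circulant.
\end{proposition}

The proof is given in Appendix~\ref{app:gauss}. Sufficiency is essentially~\cite[Proposition~5.4]{BHB}. Necessity confirms what the Toeplitz simulations in that paper suggest.

\section{Discussion and outlook}\label{sec:outlook}

We have shown that the EfN averages, taken over all templates, determine the shape measure of any noise with a non-vanishing spectrum. Exact phase locking is then equivalent to a symmetry of that measure.

\subsection{Extensions and implications}

\paragraph{Implications to cryo-EM.}
Under the stationary Gaussian model, a reproducible phase difference between the average and the reference cannot be caused by noise, so one might read it as evidence of signal. Theorem~\ref{thm:iid} shows that, among filtered i.i.d.\ models, this inference is valid for all references only in the Gaussian case. For the same reason, a control experiment that replaces the noise by a phase-randomized copy removes a source of bias that the actual noise may have.

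\subsection{Future work}

\paragraph{Stability.}
Our results concern the limit $M\to\infty$ and use almost all templates. They give no error bound for finitely many templates or observations. Such bounds would require lower estimates for the multiplier~\eqref{eq:mellin}.

\paragraph{Other grids and noise models.}
When $G$ is a nontrivial product, we do not know the full set of signed measures that all max filters annihilate. Theorem~\ref{thm:ident} confines them to signals with a vanishing Fourier coefficient. Our argument for Theorem~\ref{thm:iid} does not cover $d\le5$, or independent entries with different laws. For non-abelian groups the multiplier becomes operator-valued, and a new argument is needed.

\appendix
\section*{Appendix}

\paragraph{Appendix organization.}
Appendix~\ref{app:prelim} reduces identifiability to a property of sets of frequencies, which we call visibility. Appendix~\ref{app:ident} shows that the set of all frequencies is visible and proves Theorem~\ref{thm:ident}. Appendix~\ref{app:prime} treats subsets and proves Theorem~\ref{thm:prime}. Appendices~\ref{app:lock}--\ref{app:gauss} prove the results of Section~\ref{sec:lock}.

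\section{Preliminaries}\label{app:prelim}

\subsection{Notations}

For $A\subseteq K$, let $P_As$ be the signal obtained by setting $s_k=0$ for all $k\notin A$. For nonempty $B\subseteq K$, let $V_B^\circ$ be the set of signals whose nonzero coordinates are exactly those in $B$. These sets partition $V\setminus\{0\}$, and each is a group under multiplication.

We write $s\in V_B^\circ$ as $s=\rho u$, with magnitudes $\rho\in(0,\infty)^B$ and phases
\[
u\in\Un_B\triangleq\{u\in V_B^\circ:\ |u_k|=1\text{ for all }k\in B\}.
\]
Let $\mathrm du$ be the Haar probability measure on $\Un_B$. The characters of $\Un_B$ are $u^m=\prod_{k\in B}u_k^{m_k}$, where $m_k\in\Z$ for complex $k$ and $m_k\in\{0,1\}$ for real $k$. We call $m$ \emph{admissible} if $\sum_km_kk=0$ in $\widehat G$. This holds exactly when $u^m$ is shift-invariant. Define
\begin{equation}\label{eq:FB}
F_B(s)\triangleq\sum_{A\subseteq B}(-1)^{|B\setminus A|}F(P_As),\qquad
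f_{B,m}(\rho)\triangleq\int_{\Un_B}F_B(\rho u)\,u^{-m}\,\mathrm du .
\end{equation}
Both functions are continuous and positively homogeneous of degree one. We have $|F(s)-F(s')|\le\sum_k|s_k-s'_k|$. Pairing $A$ with $A\cup\{k\}$ in~\eqref{eq:FB} therefore gives
\begin{equation}\label{eq:min}
|F_B(s)|\le2^{|B|-1}\min_{k\in B}|s_k|,\qquad s\in V.
\end{equation}

\begin{definition}
The set $B$ is \emph{visible} if $f_{B,m}\not\equiv0$ for every admissible $m$.
\end{definition}

\subsection{Mellin inversion}

\begin{lem}\label{lem:mellin}
Let $\nu$ be a finite, signed, shift-invariant measure on $\Sph$ such that $\int h_x\,\mathrm d\nu=0$ for all $x\in V$. Let $B$ be visible, and suppose that the restriction of $\nu$ to $V_{B'}^\circ$ is zero for every $B'\supsetneq B$. Then its restriction $\nu_B$ to $V_B^\circ$ is zero.
\end{lem}

\begin{proof}
By~\eqref{eq:mult}, $\int F(as)\,\mathrm d\nu(s)=0$ for all $a\in V$. Since $P_A(as)=(P_Aa)s$, the same holds with $F_B$ in place of $F$. By~\eqref{eq:min}, $F_B(as)=0$ unless $s_k\neq0$ for all $k\in B$. Hence
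\begin{equation}\label{eq:conv}
\int F_B(as)\,\mathrm d\nu_B(s)=0,\qquad a\in V_B^\circ.
\end{equation}

Fix $k_0\in B$, and let $H\triangleq\{a\in V_B^\circ:|a_{k_0}|=1\}$. In the coordinates $t_k=\log|a_k|$, $k\ne k_0$, this group is $\R^{|B|-1}\times\Un_B$, with Haar measure $\mathrm da=\mathrm dt\,\mathrm du$. For $z\in\C^B$ with $\sum_kz_k=1$ and $\Re z_k>0$, define $\psi_{z,m}(\rho u)\triangleq u^m\prod_k\rho_k^{z_k}$ and
\begin{equation}\label{eq:mellin}
\mathcal M(z,m)\triangleq\int_H\frac{F_B(a)}{\psi_{z,m}(a)}\,\mathrm da .
\end{equation}
The integrand decays exponentially in $t$. Indeed, this follows from~\eqref{eq:min}, because with $t_{k_0}=0$,
\[
\min_kt_k-\sum_kt_k\Re z_k\le-\big(\min_k\Re z_k\big)\big(\max_kt_k-\min_kt_k\big)\le-\big(\min_k\Re z_k\big)\|t\|_\infty .
\]
The ratio $F_B/\psi_{z,m}$ is homogeneous of degree zero, and $\psi_{z,m}$ is multiplicative. Translating by $s/|s_{k_0}|\in H$ thus gives
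\[
\int_H\frac{F_B(as)}{\psi_{z,m}(a)}\,\mathrm da=\mathcal M(z,m)\,\psi_{z,m}(s),\qquad s\in V_B^\circ .
\]
The same computation applies to absolute values, and $\psi_{z,m}$ is bounded on $\Sph\cap V_B^\circ$. Fubini's theorem and~\eqref{eq:conv} now yield
\begin{equation}\label{eq:product}
\mathcal M(z,m)\int\psi_{z,m}\,\mathrm d\nu_B=0 .
\end{equation}

Take $z_k=1/|B|+j\xi_k$, where $(\xi_k)_{k\ne k_0}\in\R^{|B|-1}$ is free and $\sum_k\xi_k=0$. Let $m$ be admissible. As a function of $\xi$, $\mathcal M(z,m)$ is the Fourier transform of $f_{B,m}(e^t)\exp(-\sum_kt_k/|B|)$. This function is continuous and decays exponentially. It is nonzero by visibility and homogeneity. Hence $\mathcal M$ is real-analytic in $\xi$ and is nonzero on a dense set. By~\eqref{eq:product} and continuity, $\int\psi_{z,m}\,\mathrm d\nu_B=0$ for all $\xi$. If $m$ is not admissible, this integral vanishes because $\nu_B$ is shift-invariant.

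Transport the finite measure $\prod_{k\in B}|s_k|^{1/|B|}\,\mathrm d\nu_B(s)$ to $H$ by the homeomorphism $s\mapsto s/|s_{k_0}|$ from $\Sph\cap V_B^\circ$. We have shown that its Fourier transform on $H$ vanishes. The measure is therefore zero, and so is $\nu_B$.
\end{proof}

\subsection{A single frequency}

The next lemma is the case of planar rotations; compare~\cite{CIMW}.

\begin{lem}\label{lem:single}
Every set $B=\{k\}$ is visible.
\end{lem}

\begin{proof}
Here $F_B=F$ on $V_B^\circ$. Let $q$ be the order of $k$. If $q=2$, then $F(s)=|s_k|$ and only $m=0$ is admissible. If $q\ge3$, the admissible indices are $m=pq$ with $p\in\Z$, and
\[
f_{B,m}(\rho)=\frac{q\rho}{2\pi}\int_{-\pi/q}^{\pi/q}\cos\phi\;e^{-jm\phi}\,\mathrm d\phi
=\frac{q\rho\sin(\pi/q)}{\pi}\cdot\frac{(-1)^p}{1-m^2}\ne0.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:ident}}\label{app:ident}

The signals with a prescribed set of maximizers form a face of an orthant. We first construct a quadratic form that depends only on the Fourier magnitudes, vanishes on the edges of these orthants, and is nondegenerate on all their larger faces. We then use it as the phase of a test function.

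\subsection{A circulant matrix with prescribed singular minors}

\begin{lem}\label{lem:lambda}
Let $d\ge4$. There is an even signal $\lambda\in V$ with $\lambda(0)=0$ such that $\lambda_k\ne0$ for all $k\in K$, and
\begin{equation}
\mathcal P_D(\lambda)\triangleq\det\big(\lambda(a-b)\big)_{a,b\in D}\ne0
\qquad\text{for all }D\subset G\text{ with }2\le|D|\le d-1 .
\end{equation}
\end{lem}

\begin{proof}
The even signals in $V$ are those with real coordinates $\lambda_k$. Among them, the condition $\lambda(0)=0$ defines the hyperplane $\Lambda=\{\sum_k\lambda_k=0\}$. Since $|K|\ge2$, no coordinate vanishes identically on $\Lambda$. A finite product of nonzero polynomials is nonzero, so it suffices to show that no $\mathcal P_D$ vanishes identically on $\Lambda$. Suppose that one does.

Fix $g\ne0$, and let $\lambda^{(t)}\triangleq1-\delta_0-t(\delta_g+\delta_{-g})$. The polynomial $t\mapsto\mathcal P_D(\lambda^{(t)})$ has integer coefficients and constant term $\pm(|D|-1)$. It vanishes at $t=(d-1)/2$, where $\lambda^{(t)}\in\Lambda$. By the rational root theorem, the numerator of $(d-1)/2$ in lowest terms divides $|D|-1$. Since $1\le|D|-1\le d-2$, the order $d$ is odd and
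\[
|D|-1=\frac{d-1}2=|K| .
\]
If $d=5$, then $D=\{a,b,c\}$ and $\mathcal P_D=2\lambda(a-b)\lambda(b-c)\lambda(c-a)$. This equals $\pm2$ at $\lambda^{(2)}\in\Lambda$, a contradiction.

Let $d\ge7$ be odd. For even $\lambda\in V$ we have $\mathcal P_D=\det\sum_k\lambda_kC_k$, where $C_k\triangleq(\Re\chi_k(a-b))_{a,b\in D}$ is positive semidefinite of rank at most two. So $\mathcal P_D$ is homogeneous of degree $|K|+1$ and has degree at most two in each variable. By assumption, it is divisible by $\sum_k\lambda_k$. The quotient is homogeneous of degree $|K|$ and has degree at most one in each variable. It is therefore a scalar multiple of $\prod_k\lambda_k$.

It follows that $\sum_{k'\ne k}C_{k'}$ is singular for every $k\in K$. A null vector, extended by zero outside $D$, is orthogonal to all characters other than $1$ and $\chi_{\pm k}$. Thus, for every $k$, some nonzero function $\alpha+\Re(\beta\chi_k)$ vanishes on $G\setminus D$. A line meets the unit circle in at most two points, so every character takes at most two values on $G\setminus D$.

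This set has $(d-1)/2\ge3$ elements. Choose distinct $a,b,c$ in it. Then $\widehat G$ is the union of the three subgroups of characters that are trivial on $a-b$, on $b-c$, and on $c-a$. These subgroups are proper, so each has at most $d/3$ elements, and they share the identity. They cannot cover $\widehat G$, a contradiction.
\end{proof}

Taking $|D|=2$ shows that $\lambda(\ell)\ne0$ for all $\ell\ne0$.

\subsection{Oscillatory integrals over an orthant}

\begin{lem}\label{lem:osc}
Let $Q$ be a real symmetric $N\times N$ matrix, $N\ge2$, with zero diagonal, all of whose principal minors of order at least two are nonzero. Let $q(v)=\frac12v^\top Qv$ and $\alpha\in C_c^\infty(\R^N\setminus\{0\})$. Then
\begin{equation}\label{eq:osc}
\lim_{\tau\to\infty}\tau^{N-1}\int_{[0,\infty)^N}\alpha\,e^{j\tau q}\,\mathrm dv
=j^{N-1}\sum_{b=1}^N\frac{1}{\prod_{\ell\ne b}Q_{b\ell}}\int_0^\infty\frac{\alpha(te_b)}{t^{N-1}}\,\mathrm dt ,
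\end{equation}
where $e_1,\dots,e_N$ is the standard basis.
\end{lem}

\begin{proof}
By a partition of unity, we may assume that $\alpha$ is supported in a small neighborhood of a point $v^0\ne0$ of the orthant. Let $D$ be the support of $v^0$.

Suppose that $|D|\ge2$. Then the right-hand side of~\eqref{eq:osc} is zero. The principal submatrix on $D$ is invertible, so $\partial_\ell q(v^0)\ne0$ for some $\ell\in D$. Since $v^0_\ell>0$, repeated integration by parts in $v_\ell$ produces no boundary terms. The integral is $O(\tau^{-p})$ for every $p$.

Suppose that $D=\{b\}$. For every $\ell\ne b$ we have $\partial_\ell q(te_b)=tQ_{b\ell}$, so $\partial_\ell q\ne0$ on the support of $\alpha$. Integrating by parts $N$ times gives, uniformly in the other variables,
\[
\int_0^\infty\alpha\,e^{j\tau q}\,\mathrm dv_\ell
=\Big[e^{j\tau q}\sum_{p=1}^{N}\tau^{-p}\alpha_p\Big]_{v_\ell=0}+O(\tau^{-N}),\qquad \alpha_1=\frac{j\alpha}{\partial_\ell q}.
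\]
Each $\alpha_p$ is smooth and supported in the support of $\alpha$. Apply this expansion successively in the $N-1$ variables $v_\ell$, $\ell\ne b$. What remains is an integral along the $b$-th axis, where $q=0$. Its leading term is the $b$-th term of~\eqref{eq:osc} times $\tau^{1-N}$, and all other terms are $O(\tau^{-N})$.
\end{proof}

\subsection{The full spectrum is visible}

\begin{proposition}\label{prop:full}
For every $G$, the set $K$ is visible.
\end{proposition}

\begin{proof}
For $d\le3$ this is Lemma~\ref{lem:single}. Let $d\ge4$, and suppose that $f_{K,m}\equiv0$ for some admissible $m$. Say that $\psi\in C_c^\infty(V^\circ)$ has \emph{type $m$} if $\psi(us)=u^{-m}\psi(s)$ for all $u\in\Un_K$. Such a function is shift-invariant, and integration in polar coordinates gives
\begin{equation}\label{eq:annih}
\int_VF_K\,\psi\,\mathrm ds=0 .
\end{equation}

\emph{Step 1: an identity on the walls.}
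Parametrize $V$ by $s=-Pv$, where $v\in\R^G$ and $v(0)=0$, and normalize $\mathrm ds=\mathrm dv$. The signals maximized at $0$ correspond to the orthant $v\ge0$. Let $\partial_a$ be the derivative in the direction $P\delta_a$. Almost everywhere, $\partial_0F=\mathbf 1_{\{v\ge0\}}-1/d$. For $g\ne0$ we have $\partial_g=-\partial/\partial v(g)$. Hence, with $I\triangleq G\setminus\{0,g\}$,
\[
\int_VF\,\partial_0\partial_g\psi\,\mathrm ds=-\int_{\{v\ge0\}}\partial_g\psi\,\mathrm ds=-\int_{[0,\infty)^I}\psi(-Pv)\,\mathrm dv ,
\]
where $v$ is extended by zero outside $I$ in the last integral. Put $L_g\triangleq\frac1d\sum_{a\in G}\partial_a\partial_{a+g}$. If $\psi$ has type $m$, then $F$ and $\psi$ are both shift-invariant, so
\begin{equation}\label{eq:wall}
\int_VF\,L_g\psi\,\mathrm ds=-\int_{[0,\infty)^I}\psi(-Pv)\,\mathrm dv .
\end{equation}
The symbol of $L_g$ is proportional to the autocorrelation $\sum_a\xi(a)\xi(a+g)$ of $\xi\in V$, which depends only on the magnitudes $|\xi_k|$. Therefore $L_g$ commutes with the orthogonal action of $\Un_K$, and $L_g\psi$ also has type $m$.

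\emph{Step 2: the test function.}
Take $\lambda$ from Lemma~\ref{lem:lambda}, and let $r(g)\triangleq\sum_b\lambda(b)\lambda(b-g)$. Since $r(0)>0$ and $\sum_gr(g)=0$, we can fix $g\ne0$ with $r(g)\ne0$. Define
\[
q(s)\triangleq\frac12\sum_{a,b\in G}\lambda(a-b)s(a)s(b)=\frac12\sum_{k\in K}\omega_k^2\lambda_k|s_k|^2 .
\]
The signal $P\delta_0$ has coordinates $1/\omega_k>0$. Choose a nonnegative $\beta\in C_c^\infty((0,\infty)^K)$ that is positive at $(1/\omega_k)_k$, and set
\[
\psi_\tau(\rho u)\triangleq\beta(\rho)\,u^{-m}\,e^{j\tau q(\rho u)} .
\]
This function has type $m$.

\emph{Step 3: rapid decay.}
Let $A\subsetneq K$ and $k\in K\setminus A$. The function $F(P_As)$ does not depend on $\rho_k$, while $\partial q/\partial\rho_k=\omega_k^2\lambda_k\rho_k\ne0$. Moreover, $e^{-j\tau q}L_g\psi_\tau$ is a quadratic polynomial in $\tau$ with coefficients in $C_c^\infty(V^\circ)$. Repeated integration by parts in $\rho_k$ shows that $\int F(P_As)\,L_g\psi_\tau\,\mathrm ds=O(\tau^{-p})$ for every $p$. Applying~\eqref{eq:annih} to $L_g\psi_\tau$ and using~\eqref{eq:FB}, we obtain
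\begin{equation}\label{eq:rapid}
\int_VF\,L_g\psi_\tau\,\mathrm ds=O(\tau^{-p})\qquad\text{for every }p .
\end{equation}

\emph{Step 4: the contribution of the impulses.}
Since $\lambda$ has zero sum, $q(-Pv)=\frac12\sum_{a,b\in I}\lambda(a-b)v(a)v(b)$ for $v$ supported in $I$. So Lemma~\ref{lem:osc} applies to the right-hand side of~\eqref{eq:wall}, with $N=d-2$ and $\alpha(v)=\psi_0(-Pv)$. By shift invariance, all the integrals along the axes in~\eqref{eq:osc} equal
\[
J\triangleq(-1)^{\sum_km_k}\int_0^\infty\beta\big((t/\omega_k)_k\big)\,t^{3-d}\,\mathrm dt\ne0 .
\]
Let $\Pi\triangleq\prod_{\ell\ne0}\lambda(\ell)\neq0$. For $b\in I$,
\[
\prod_{\ell\in I\setminus\{b\}}\frac1{\lambda(b-\ell)}=\frac{\lambda(b)\lambda(b-g)}{\Pi}.
\]
These numbers sum to $r(g)/\Pi$, because $\lambda(0)=0$. Therefore
\[
\lim_{\tau\to\infty}\tau^{d-3}\int_VF\,L_g\psi_\tau\,\mathrm ds=-\frac{j^{d-3}\,J\,r(g)}{\Pi}\ne0 ,
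\]
which contradicts~\eqref{eq:rapid}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}

Let the two noises be EfN-equivalent. Then $\nu=\sigma_1-\sigma_2$ annihilates all max filters. Proposition~\ref{prop:full} and Lemma~\ref{lem:mellin} with $B=K$ give $\sigma_1^\circ=\sigma_2^\circ$.

Suppose in addition that the first noise has a non-vanishing spectrum, so that $\sigma_1=\sigma_1^\circ$. Then $\sigma_2-\sigma_1=\sigma_2-\sigma_2^\circ$ is a nonnegative measure that annihilates all max filters. For $x\in V^\circ$, the function $h_x$ is strictly positive on $\Sph$, because a nonzero signal with zero sum has a positive maximum. Hence $\sigma_2=\sigma_1$. The converse follows from $w(x)=\int h_x\,\mathrm d\sigma$. \qed

\section{Proof of Theorem~\ref{thm:prime}}\label{app:prime}

When frequencies are missing, impulses are no longer available. We use another singularity of $F$: the first three-way tie that appears as higher harmonics are added to a sinusoid.

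\subsection{The first three-way tie}

In this subsection $G=\Z_d$ and $1\in B\subseteq\{1,\dots,\lfloor d/2\rfloor\}$ with $|B|\ge2$, so that $d\ge4$. Define
\[
\theta\triangleq\frac{2\pi}d,\qquad c_k\triangleq1-\cos k\theta,\qquad
\varepsilon(\rho)\triangleq\sum_{k\in B\setminus\{1\}}c_k\rho_k-c_1\rho_1 .
\]
Note that $c_k>c_1>0$ for $k\ne1$. Let $u^\star\in\Un_B$ have $u^\star_1=1$ and $u_k^\star=-1$ for $k\ne1$.

\begin{lem}\label{lem:triple}
Let $s$ have its spectrum in $B$, with magnitudes $\rho$. If $s(-1)=s(0)=s(1)$, then $\varepsilon(\rho)\ge0$, with equality only if $s=\pm\rho u^\star$.
\end{lem}

\begin{proof}
The hypothesis says that $\sum_kc_k\Re s_k=0$ and $\sum_k\sin(k\theta)\Im s_k=0$. Equivalently,
\[
c_1s_1=-\sum_{k\ne1}c_k\big(\Re s_k+j\kappa_k\Im s_k\big),\qquad
\kappa_k\triangleq\frac{\cot(k\theta/2)}{\cot(\theta/2)}\in[0,1).
\]
The triangle inequality gives $\varepsilon(\rho)\ge0$. Equality forces the $s_k$, $k\ne1$, to be real with a common sign, and $s_1$ to have the opposite sign.
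\end{proof}

Now let $s=\rho u\in V_B^\circ$ with $\varepsilon(\rho)\le0$, and write $s(\ell)=\rho_1\cos(\phi+\ell\theta)+v(\ell)$, where $v$ collects the frequencies $k\ne1$. For $\ell\in\Z$,
\begin{equation}\label{eq:diff}
s(\ell+1)-s(\ell)=2\rho_1\sin(\theta/2)\Big[\eta_\ell-\sin\big(\phi+(\ell+\tfrac12)\theta\big)\Big],\qquad
\eta_\ell\triangleq\frac{v(\ell+1)-v(\ell)}{2\rho_1\sin(\theta/2)} .
\end{equation}
Here $|\eta_\ell|\le\sum_{k\ne1}(\rho_k/\rho_1)\sqrt{c_k/c_1}<1$. As a function of $\phi$ modulo $2\pi$, the difference~\eqref{eq:diff} therefore has the two simple zeros
\[
\phi_\ell\triangleq\arcsin\eta_\ell-(\ell+\tfrac12)\theta,\qquad
\phi'_\ell\triangleq\pi-\arcsin\eta_\ell-(\ell+\tfrac12)\theta ,
\]
and it is negative exactly on $(\phi_\ell,\phi'_\ell)$.

\begin{lem}\label{lem:maximizers}
If $\varepsilon(\rho)\le0$, then $\phi_\ell\le\phi_{\ell-1}$ for all $\ell$. If $\varepsilon(\rho)=0$, then the following also hold.
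\begin{enumerate}
\item The maximizers of $\rho u^\star$ are exactly $-1,0,1$, and for this signal $\phi_0=\phi_{-1}=0$.
\item If $u$ is not a shift of $u^\star$, then $\rho u$ has one maximizer or two consecutive maximizers.
\end{enumerate}
\end{lem}

\begin{proof}
Replace $v$ by $tv$ with $0\le t<1$. This makes $\varepsilon$ negative. By Lemma~\ref{lem:triple}, no value of $\phi$ then gives three consecutive equal entries. Thus $\phi_{\ell-1}-\phi_\ell$ and $\phi'_{\ell-1}-\phi'_\ell$ do not vanish. Both equal $\theta$ at $t=0$, so both are nonnegative at $t=1$. In particular, the intervals $J_\ell\triangleq[\phi_\ell,\phi_{\ell-1}]$, $\ell\in\Z$, cover $\R$ in order, and $J_{\ell+d}=J_\ell-2\pi$.

Let $\varepsilon(\rho)=0$. We claim that every maximizer $\ell$ of $s$ satisfies $\phi\in J_\ell$ modulo $2\pi$. Since $s(\ell+1)\le s(\ell)$, we may take $\phi\in[\phi_\ell,\phi'_\ell]$. Since $s(\ell)\ge s(\ell-1)$, we have $\phi\notin(\phi_{\ell-1},\phi'_{\ell-1})$. Hence either $\phi\in J_\ell$ or $\phi=\phi'_\ell=\phi'_{\ell-1}$. In the second case, Lemma~\ref{lem:triple} gives $\T_{-\ell}s=\pm\rho u^\star$. The sign is negative, because $\phi'_\ell+\ell\theta\in(0,2\pi)$. Then $s(\ell)=\sum_{k\ne1}\rho_k-\rho_1<0$, which cannot be the maximum of a signal with zero sum. This proves the claim.

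If $J_\ell=\{\phi\}$, then Lemma~\ref{lem:triple} again gives $\T_{-\ell}s=\pm\rho u^\star$. Now the sign is positive, because $\phi_\ell+\ell\theta\in(-\pi,\pi)$. So if $u$ is not a shift of $u^\star$, then $\phi$ lies in at most two of the intervals, and they are consecutive. This proves statement~2.

For $s=\rho u^\star$ we have $\phi=0$ and $s(\pm1)-s(0)=\varepsilon(\rho)=0$. By~\eqref{eq:diff}, $\phi_0=\phi_{-1}=0$. Neither $J_1$ nor $J_{-1}$ equals $\{0\}$, because $\T_{\pm1}s\ne s$. By the claim, the maximizers lie in $\{-1,0,1\}$, and the three values there are equal.
\end{proof}

\subsection{Sets containing a generator are visible}

\begin{proposition}\label{prop:generator}
If all elements of $B$ are multiples of one element of $B$, then $B$ is visible.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:single} we may assume that $|B|\ge2$. The signals in $V_B^\circ$ factor through the cyclic quotient of $G$ defined by the distinguished character. Replacing a frequency $k$ by $-k$ only conjugates a coordinate. We may therefore work in the setting of the previous subsection. Fix an admissible $m$ and a point $\rho^0\in(0,\infty)^B$ with $\varepsilon(\rho^0)=0$. We study
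\[
\Gamma(\rho)\triangleq\int_{\Un_B}F(\rho u)\,u^{-m}\,\mathrm du
\]
for $\rho$ near $\rho^0$, using a fine partition of unity on $\Un_B$ and Lemma~\ref{lem:maximizers}. Write $t_+=\max\{t,0\}$.

\emph{Step 1: isolating the singular part.}
Near a signal with one maximizer, $F$ is linear, and the contribution to $\Gamma$ is smooth in $\rho$. Near a signal with two maximizers, $F(s)=s(\ell)+(s(\ell+1)-s(\ell))_+$. The zeros of~\eqref{eq:diff} are simple, so this difference can replace $\phi$ as a variable of integration. The contribution is again smooth.

Near $\rho^0u^\star$, put $\Delta_\pm\triangleq s(\pm1)-s(0)$. Then
\[
F(s)=s(0)+(\Delta_+)_++(\Delta_-)_+-\big(\min\{\Delta_+,\Delta_-\}\big)_+ .
\]
The first three terms contribute smooth functions, as before. The $d$ shifts of $u^\star$ contribute equally, because $m$ is admissible. Thus, near $\rho^0$,
\begin{equation}\label{eq:split}
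\Gamma=\Gamma_0-d\,\Gamma_1,\qquad
\Gamma_1(\rho)\triangleq\int_{\Un_B}\zeta(u)\big(\min\{\Delta_+,\Delta_-\}\big)_+u^{-m}\,\mathrm du ,
\end{equation}
where $\Gamma_0$ is smooth and $\zeta\ge0$ is a cutoff equal to one near $u^\star$. We choose its support small enough that $\Re[(u/u^\star)^{-m}]\ge1/2$ on it.

\emph{Step 2: the singular part is one-sided.}
Suppose that $\varepsilon(\rho)\le0$. For signals near $\rho^0u^\star$, the numbers $\phi,\phi_0,\phi_{-1}$ are all near zero. There, $\Delta_+>0$ means $\phi<\phi_0$, and $\Delta_->0$ means $\phi>\phi_{-1}$. These conditions are incompatible, because $\phi_0\le\phi_{-1}$. Hence $\Gamma_1(\rho)=0$.

Suppose that $\varepsilon(\rho)>0$ is small. At $u=u^\star$ we have $\Delta_\pm=\varepsilon(\rho)$. Both functions are Lipschitz in $u$, so they exceed $\varepsilon(\rho)/2$ on a ball whose radius is proportional to $\varepsilon(\rho)$. The dimension of $\Un_B$ is at most $|B|$. By the choice of $\zeta$, there is $c>0$ such that
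\begin{equation}\label{eq:cap}
|\Gamma_1(\rho)|\ge c\,\varepsilon(\rho)^{|B|+1}.
\end{equation}

\emph{Step 3: a mixed difference.}
Suppose that $f_{B,m}\equiv0$. By~\eqref{eq:FB}, $\Gamma$ is then a sum of functions each of which is independent of some $\rho_k$. For small $t>0$, let $\mathcal D_k$ be the forward difference in $\rho_k$ with step $t/c_k$ if $k\ne1$, and with step $-t/c_1$ if $k=1$. Each step increases $\varepsilon$ by $t$. The operator $\mathcal D\triangleq\prod_{k\in B}\mathcal D_k^2$ annihilates $\Gamma$.

Apply $\mathcal D$ to~\eqref{eq:split} at a point within $O(t)$ of $\rho^0$ where $\varepsilon=-(2|B|-1)t$. Exactly one of the evaluation points has $\varepsilon>0$. It has $\varepsilon=t$ and enters with coefficient one. By Step~2, $|\mathcal D\Gamma_1|\ge ct^{|B|+1}$. Smoothness gives $\mathcal D\Gamma_0=O(t^{2|B|})$. Since $2|B|>|B|+1$, this contradicts $\mathcal D\Gamma=0$ for small $t$.
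\end{proof}

\subsection{Proof of Theorem~\ref{thm:prime}}

\paragraph{Statement 1 implies statement 2.}
Let $\nu$ be the difference of the shape measures of two EfN-equivalent noises. If $\nu\ne0$, choose $B$ maximal under inclusion such that $\nu_B\ne0$. The subgroups of $\widehat G$ form a chain, so an element of $B$ of largest order generates all the others. By Proposition~\ref{prop:generator}, $B$ is visible. Lemma~\ref{lem:mellin} gives $\nu_B=0$, a contradiction.

\paragraph{Statement 2 implies statement 1.}
If statement~1 fails, then $G=G_1\times G_2$ with both factors nontrivial. Choose nonzero $a,b\in V$ that depend only on the first and only on the second coordinate, respectively. Then $\langle a,\T_\ell x\rangle$ depends only on $\ell_1$, and $\langle b,\T_\ell x\rangle$ depends only on $\ell_2$. Hence
\[
h_x(a+b)=h_x(a)+h_x(b)\qquad\text{for all }x .
\]
Let one noise be a uniformly random shift of $a+b$. Let the other be a uniformly random shift of $2a$ or of $2b$, each with probability $1/2$. They are EfN-equivalent, and their shape measures have disjoint supports.

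\paragraph{Statements 2 and 3 are equivalent.}
By the Hahn--Banach and Riesz theorems, statement~3 fails if and only if some nonzero, finite, signed, shift-invariant measure annihilates all max filters. The positive and negative parts of such a measure are shift-invariant. Moreover, every finite shift-invariant measure $\sigma$ is a shape measure: multiply a sample from $\sigma/\sigma(\Sph)$ by $\sigma(\Sph)$, or take $n=0$ if $\sigma=0$. So such a measure exists if and only if statement~2 fails. \qed

\section{Proof of Theorem~\ref{thm:lock}}\label{app:lock}

We begin with a lemma that needs no assumption on the spectrum.

\begin{lem}\label{lem:invariant}
The noise is phase locking if and only if $w$ is $\Tor$-invariant. In that case, $\sigma^\circ$ is $\Tor$-invariant.
\end{lem}

\begin{proof}
Wherever $w$ is differentiable, its derivative with respect to the phase of $x_k$ is $\omega_k\Im(\mu(x)_k\overline{x_k})$. So invariance implies phase locking. Conversely, suppose that this derivative vanishes almost everywhere. Since $w$ is Lipschitz, Fubini's theorem shows that it is constant on almost every circle obtained by rotating $x_k$. By continuity it is constant on all of them.

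By~\eqref{eq:mult}, $h_x(un)=h_{\bar ux}(n)$. If $w$ is $\Tor$-invariant, then $un$ and $n$ are therefore EfN-equivalent for every $u\in\Tor$. The shape measure of $un$ is the image of $\sigma$ under $u$, and $u$ preserves $V^\circ$. Theorem~\ref{thm:ident} shows that $\sigma^\circ$ is invariant.
\end{proof}

We now prove the theorem. Here $\sigma=\sigma^\circ$, so statement~1 implies statement~2 by Lemma~\ref{lem:invariant}. Statement~3 clearly implies statement~1. It remains to deduce statement~3 from statement~2. Under statement~2, $w$ is $\Tor$-invariant. Fix $x\in V^\circ$ and a complex $k$.

\paragraph{The phase.}
By~\eqref{eq:subgrad}, $\langle\mu(x),ux\rangle\le w(ux)=\langle\mu(x),x\rangle$ for all $u\in\Tor$. Varying $u_k$ alone shows that $\mu(x)_k\overline{x_k}$ is real and nonnegative.

\paragraph{Strict positivity.}
Let $x'$ and $x''$ be obtained from $x$ by replacing $x_k$ with $0$ and with $-x_k$, respectively. By~\eqref{eq:subgrad} and $w(x'')=w(x)$,
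\[
\omega_k\,\mu(x)_k\overline{x_k}\ \ge\ w(x)-w(x')=\frac12\int\big(h_x+h_{x''}-2h_{x'}\big)\,\mathrm d\sigma .
\]
The integrand is continuous, and it is nonnegative by convexity. The measure $\sigma$ is nonzero, $\Tor$-invariant, and carried by $V^\circ$. It thus suffices to show that the integrand is positive somewhere on the $\Tor$-orbit of each $s\in V^\circ$.

Write $x^\dagger s=a+b$, where $b=P_{\{k\}}(x^\dagger s)\neq0$. At $us$, the integrand equals
\begin{equation}\label{eq:gap}
F(ua+ub)+F(ua-ub)-2F(ua).
\end{equation}
For each value $\zeta$ of $\chi_k$, let $E_\zeta$ be the set of $u\in\Tor$ such that $ua$ has a maximizer $\ell$ with $\chi_k(\ell)=\zeta$. These finitely many closed sets cover $\Tor$. Since $2k\ne0$, there is $g$ with $\chi_k(2g)\ne1$. The shift $\T_{2g}$ fixes the real frequencies, so it is multiplication by an element of $\Tor$. Hence at least two of the sets $E_\zeta$ are nonempty. As $\Tor$ is connected, two of them intersect.

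For $u$ in the intersection, $ua$ has maximizers $\ell,\ell'$ with $\chi_k(\ell)\ne\chi_k(\ell')$. The signal $ua$ does not depend on $u_k$, so we may choose $u_k$ such that $(ub)(\ell)>(ub)(\ell')$. Then~\eqref{eq:gap} is at least $(ub)(\ell)-(ub)(\ell')>0$. \qed

\section{Proof of Theorem~\ref{thm:iid}: I.i.d.\ noise}\label{app:iid}

Filtering replaces $n$ by $an$ for some $a\in V^\circ$, and hence $w(x)$ by $w(\bar ax)$. By Lemma~\ref{lem:invariant}, this does not affect phase locking, so we may ignore the filter. If the entries of $y$ are Gaussian, then the law of $n$ is rotation-invariant on $V$, and Theorem~\ref{thm:lock} applies. Conversely, assume phase locking. By Lemma~\ref{lem:invariant}, $\sigma^\circ$ is $\Tor$-invariant.

\paragraph{The entries have no atoms.}
Suppose that $c$ is an atom. Since the entries are non-constant, there is a positive probability that $y(0)\ne c$ while all other entries equal $c$. On this event, $n$ is a nonzero multiple of $P\delta_0\in V^\circ$, so $\sigma^\circ$ has an atom. This is impossible for a finite $\Tor$-invariant measure, because the $\Tor$-orbits in $V^\circ$ are infinite. The entries are thus independent and atomless, and every nonzero linear form in them is almost surely nonzero. Hence $\sigma=\sigma^\circ$.

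\paragraph{The shape measure is uniform.}
The law of $n$ is invariant under all permutations of the entries. So $\sigma$ is also invariant, and the average over shifts in~\eqref{eq:shape} can be omitted. The orthogonal maps of $V$ that preserve $\sigma$ form a closed group, which contains $\Tor$ and the symmetric group $S_d$. Its Lie algebra is therefore a nonzero $S_d$-invariant subspace of $\mathfrak{so}(V)\cong\bigwedge^2V$. The exterior powers of the standard representation $V$ of $S_d$ are irreducible~\cite[Proposition~3.12]{FH}. Hence the group contains $\mathrm{SO}(V)$, and $\sigma$ is a multiple of the uniform measure.

\paragraph{The entries are Gaussian.}
What remains is a case of~\cite{Braverman}, and we include the short argument. Choose white Gaussian noise $y'$ whose shape measure has the same mass as $\sigma$, and hence equals $\sigma$. Then $\E\,\Phi(Py)=\E\,\Phi(Py')$ for every nonnegative measurable $\Phi$ that is positively homogeneous of degree one. Take six distinct indices $a_1,b_1,a_2,b_2,a_3,b_3$, and let
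\[
\Phi(s)=\prod_{r=1}^3|s(a_r)-s(b_r)|^{z_r},\qquad z_r>0,\quad z_1+z_2+z_3=1 .
\]
Put $\xi\triangleq y(a_1)-y(b_1)$, define $\xi'$ in the same way from $y'$, and let $\varphi(z)\triangleq\log\E|\xi|^z-\log\E|\xi'|^z$. This function is smooth on $(0,1)$, and $\varphi(0+)=0$ because $\xi\ne0$ almost surely. By independence,
\[
\varphi(z_1)+\varphi(z_2)+\varphi(1-z_1-z_2)=0 .
\]
Differentiating in $z_1$ and $z_2$ gives $\varphi''=0$. Since $\varphi(0+)=0$ and $\varphi(1/3)=0$, we get $\varphi\equiv0$.

Thus $\log|\xi|$ and $\log|\xi'|$ have the same moment generating function on an open interval, and hence the same law. Both $\xi$ and $\xi'$ are symmetric, so $\xi$ is Gaussian. By Cram\'er's theorem~\cite{Cramer}, independent random variables with a Gaussian sum are themselves Gaussian. Therefore $y(a_1)$ is Gaussian. \qed

\section{Proof of Proposition~\ref{prop:gauss}: Gaussian noise}\label{app:gauss}

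\begin{lem}\label{lem:indep}
Let $Q_1,\dots,Q_r$ be pairwise non-proportional positive definite quadratic forms on a space of dimension at least two. Then the functions $Q_i^{-d/2}$ are linearly independent.
\end{lem}

\begin{proof}
A generic pair of vectors $s,s'$ is linearly independent and satisfies $Q_i(s)Q_{i'}(s')\ne Q_{i'}(s)Q_i(s')$ for all $i\ne i'$. The polynomials $t\mapsto Q_i(s+ts')$ are then positive on $\R$ and pairwise non-proportional. Hence their roots $t_i$ in the upper half-plane are distinct. Continue a linear relation analytically along a path that tends to $t_i$ and avoids the other roots. Only the $i$-th function is unbounded along this path, so its coefficient is zero.
\end{proof}

Let $Q$ be the quadratic form on $V$ given by the inverse of the covariance $P\Sigma P$ of $n$. The group $\Z_d$ has at most one nonzero real frequency. So $Q$ is $\Tor$-invariant if and only if $Q(s)=\sum_kq_k|s_k|^2$ for some $q_k>0$, that is, if and only if $P\Sigma P$ is circulant. In that case the law of $n$ is $\Tor$-invariant, and Theorem~\ref{thm:lock} gives phase locking.

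Conversely, assume phase locking. Since $\dim V=d-1$ and $\int_0^\infty t^{d-1}e^{-t^2Q/2}\,\mathrm dt$ is proportional to $Q^{-d/2}$, the density of $\sigma$ is proportional to $\sum_\ell Q(\T_\ell s)^{-d/2}$. By Theorem~\ref{thm:lock} and homogeneity,
\[
\sum_{\ell}Q\big(\T_\ell(us)\big)^{-d/2}=\sum_\ell Q(\T_\ell s)^{-d/2},\qquad u\in\Tor,\quad s\in V\setminus\{0\}.
\]
All terms have positive coefficients. By Lemma~\ref{lem:indep}, the form $s\mapsto Q(us)$ is therefore proportional to $Q\circ\T_\ell$ for some $\ell$. The two forms have the same determinant, so they are equal. Thus the orbit of $Q$ under the connected group $\Tor$ is finite, and $Q$ is $\Tor$-invariant. Hence $P\Sigma P$ is circulant.

Finally, let $\Sigma_{ab}=t_{|a-b|}$ be Toeplitz. If $P\Sigma P$ is circulant, then $\operatorname{Var}(y(a)-y(b))=2(t_0-t_{|a-b|})$ depends only on $a-b$ modulo $d$. This gives $t_r=t_{d-r}$ for $1\le r\le d-1$, so $\Sigma$ is circulant. \qed

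\end{document}
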